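# How Many Agents Can an Adaptive Adversary Hurt? Nearly Optimal Regret Profiles in Cooperative Bandits at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $V$ agents that face common adversarial losses on $K$ arms for $T$ rounds and exchange messages of unrestricted size over an unknown connected graph. An adaptive adversary is known to be polynomially stronger than an oblivious one against a single chosen agent. We determine how many agents it can hurt in the same run. We give one algorithm under which, with high probability and simultaneously for all $n$, the $n$-th largest regret in the network is

$$\widetilde{\mathcal O}\Big(\sqrt K+\sqrt{T\big(1+K/V+\min\{\sqrt K,K/n\}\big)}\Big).$$

There is no burn-in period and no dependence on the diameter. On the path, this rate, capped at $T$, is optimal up to logarithmic factors for all $K,V,T$ and all $n$ up to a constant fraction of $V$. We also identify which agents are vulnerable. On every connected graph, for $T\ge K$ and up to logarithmic factors, a set of agents can be jointly forced to regret $\sqrt{rT}$, where $\log K\lesssim r\le T$, exactly when at most $K/r$ agents lie within distance $r$ of it. Against an oblivious adversary, the same algorithm gives every agent regret $\widetilde{\mathcal O}(\sqrt{KT/V}+\sqrt T+\sqrt K)$, which matches the known worst-graph lower bound.

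## 1 Introduction

In cooperative bandits, agents on a graph play the same bandit problem and share observations, which travel one edge per round. On a complete graph, cooperation reduces the adversarial regret from $\sqrt{KT}$ to about $\sqrt{KT/V}+\sqrt T$. The basic question is how much of this gain survives on a poorly connected graph.

For oblivious adversaries, Cesa-Bianchi et al. (2016) obtained average regret with leading term $\widetilde{\mathcal O}(\sqrt{KT/V}+K^{1/4}\sqrt T)$ on every connected graph. Bar-On & Mansour (2019) gave individual guarantees that depend on the agent's degree.

Anonymous (2027) recently showed that the type of adversary matters. Against an adaptive adversary, the worst-graph individual regret is $\widetilde\Theta(\sqrt{KT/V}+K^{1/4}\sqrt T)$, capped at $T$. Against an oblivious adversary, they prove the upper bound $\widetilde{\mathcal O}(\sqrt{KT/V}+\sqrt T+(KT)^{1/3})$ and a lower bound with $\sqrt K$ in place of $(KT)^{1/3}$.

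Their adaptive adversary is built around one target: it changes the loss of an arm just when news about that arm could reach the target. All agents share one loss vector, however, so it is unclear whether the attack can serve many targets at once. This raises three questions.

1. *How many agents can one adaptive adversary hurt, and which ones?*
2. *Can one algorithm protect the worst agent and the typical agent optimally?*
3. *Is the term $(KT)^{1/3}$ necessary against either adversary?*

**Contributions.** We answer these questions for common losses and unrestricted message sizes. Table 1 compares the rates.

- **Vulnerable sets.** Under our algorithm, for every $r\ge1$, at most $K/r$ agents lie within distance $r$ of those whose regret exceeds $\widetilde{\mathcal O}(\sqrt{rT}+\sqrt K)$ (Theorem 4.1). Conversely, for $\log K\lesssim r\le T$, every set with such a small neighborhood can be forced to regret $\Omega(\sqrt{rT})$ under any algorithm (Theorem 4.2). The two bounds match on every graph when $T\ge K$.
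- **The regret profile at every horizon.** We determine the worst-graph rate of the $n$-th largest regret, for $n$ up to a constant fraction of $V$ (Theorem 4.3). For example, on a path with $K=V=T$, the worst agent can be forced to regret $T^{3/4}$, while the median agent has regret $\widetilde{\mathcal O}(\sqrt T)$. The earlier guarantee on this instance was $\widetilde{\mathcal O}(T^{2/3})$ even for oblivious losses.
- **Average and oblivious regret.** The rate $\widetilde{\mathcal O}(\sqrt{KT/V}+\sqrt T+\sqrt K)$ holds for the network average against adaptive adversaries, and for every agent against oblivious ones (Corollary 4.4). This closes the oblivious gap above in the common-loss model.

Our logarithmic factors are large. Unlike Anonymous (2027), we do not bound packet sizes, allow agent-specific loss noise, or give gap-dependent stochastic bounds.

**Table 1.** Upper bounds on connected graphs, without logarithmic factors. Here $R^{\rm cen}=\sqrt{KT/V}+\sqrt T$, and $\rho_W$ is the inverse square root of the spectral gap of a given gossip matrix.

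| Reference | Adversary | Agents | Regret |
|---|---|---|---|
| Cesa-Bianchi et al. (2016) | oblivious | average | $R^{\rm cen}+K^{1/4}\sqrt T$, for large $T$ |
| Bar-On & Mansour (2019) | oblivious | each | $\sqrt T+\sqrt{KT/(1+\deg v)}+K^2$ |
| Qiu et al. (2026) | oblivious | each | $R^{\rm cen}+\sqrt{\rho_WT}+\rho_W$ |
| Anonymous (2027) | oblivious | each | $R^{\rm cen}+(KT)^{1/3}$ |
| **Corollary 4.4** | oblivious | each | $R^{\rm cen}+\sqrt K$ |
| Anonymous (2027) | adaptive | each | $R^{\rm cen}+K^{1/4}\sqrt T$ |
| **Theorem 4.3** | adaptive | $n$-th worst | $R^{\rm cen}+\sqrt K+\sqrt{T\min\{\sqrt K,K/n\}}$ |
| **Corollary 4.4** | adaptive | average | $R^{\rm cen}+\sqrt K$ |

**Related Work.** The closest work is Anonymous (2027). We borrow its tilt toward recently successful arms, its attachment of agents to large clusters, and its observation that a stopping signal travels as fast as the data it cancels. Our lower bound extends its idea of changing observed losses from one target to a set. The additive $\sqrt K$ lower bound originates with Barnea et al. (2025). Qiu et al. (2026) treat the more general problem of heterogeneous losses.

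Several other ingredients are classical:

- Testing bad arms at decreasing rates comes from Bubeck & Slivkins (2012) and Auer & Chiang (2016).
- Our potential uses expert-specific learning rates (Gaillard et al., 2014) and a weight floor (Herbster & Warmuth, 1998).
- The graph constructions use exponential shifts (Miller et al., 2013) and ball growing (Awerbuch & Peleg, 1990).
- The tiling of pairs of times is that of the fast multipole method (Greengard & Rokhlin, 1987).
- Controlling adaptivity by a union bound over short descriptions is standard in adaptive data analysis (Dwork et al., 2015).

Our contribution is a learner whose exposure to the adversary has such a short description and whose exploration and estimation costs remain optimal at every horizon.

## 2 Preliminaries

There are $K\ge2$ arms and $V$ agents on a connected undirected graph. Each agent initially knows $K,V,T$, its own index, and its neighbors. Write $B(S,r)$ for the set of agents within distance $r$ of a set $S$.

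**Adversarial regime.** In round $t$ the adversary chooses $\ell_t\in[0,1]^K$, possibly using the entire past and its own randomness. Each agent $v$ then draws an arm $i_t^v$ with fresh private randomness and observes $\ell_t(i_t^v)$. The adversary has **$M$ adaptive arms** if the losses of some $K-M$ arms are fixed before the interaction. Thus $M=K$ is the general adaptive adversary and $M=0$ is the oblivious one. The algorithm does not know $M$.

**Communication model.** After each round, an agent may send an arbitrary message to each neighbor. Our agents forward everything they know.

**Objective.** We bound the realized regret

$$\mathrm{Reg}^v=\sum_{t=1}^T\ell_t(i_t^v)-\min_i\sum_{t=1}^T\ell_t(i),$$

whose expectation is at least the pseudo-regret. Let $\mathrm{Reg}_{(n)}$ be the $n$-th largest of these $V$ numbers.

## 3 Algorithm

### 3.1 Overview and High-Level Ideas

Suppose we aim for regret $R$. Weights then change substantially within $R$ rounds, and on a path only $R$ agents can pool their data in that time. This suggests regret $R+\sqrt{KT/R}$, which is the source of $(KT)^{1/3}$. The algorithm combines three ideas to do better.

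*Revised estimates.* Older losses are re-estimated from larger groups as their data arrive. A small amount of testing keeps these estimates accurate. An arm that falls far behind is permanently tested less and learned more slowly, and its deficit pays for the extra regret.

*Linear bets on momentum.* The weight of an arm stays fixed until its regret moves by much more than the estimation error. In between, the learner makes a bet that is linear in the estimates and earns the squared movement on every dyadic time interval. Linearity avoids a second-order cost for each learner's own noise. The adversary can still correlate losses with that noise, but only through the loss totals of dyadic intervals. These totals are shared by the whole network and have too few degrees of freedom to defeat many learners.

*Escalation.* Learners are run by teams of nearby agents. A defeated team retires and is replaced by one that samples more or learns more slowly.

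Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$. Set

$$\Gamma=\lceil c_0\log(2KVT/\delta)\rceil,\qquad r_0=\lceil\max\{1,K/V,K/T\}\rceil,\qquad R=\lceil\sqrt{r_0T}\rceil,$$

$$\epsilon=\Gamma^{-2},\qquad q=\Gamma^5R,\qquad \Delta_j=2^j\Gamma^5q,\qquad \theta_j=\frac1{6\Gamma\Delta_j},\qquad r_l=4^lr_0 .$$

If $T\le\Gamma^{10}R$, agents play arbitrarily. Otherwise, time is divided into blocks $0,\dots,N$ of $q$ rounds, where $N=\lfloor T/q\rfloor-1$. Play is arbitrary in block $0$ and after block $N$. For $1\le b\le N$, let $L_b(i)$ be the total loss of arm $i$ in block $b$, and put $L_b=0$ for other $b$. For an interval $I$ of blocks, write $L_I=\sum_{b\in I}L_b$.

### 3.2 Constructing Groups and Teams

**Lemma 3.1 (Local Partitions).** *For each integer $m\ge1$, private randomness defines a partition of the agents into cells such that, except with probability $2V\Gamma\exp(-\Gamma)$:*

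- *any two agents in a cell are within distance $10m\Gamma$;*
- *every ball of radius $m$ meets at most $\Gamma$ cells;*
- *an agent's cell is determined by the graph and randomness within distance $\mathcal O(m\Gamma)$ of it.*

**Groups.** For scale $k$, apply the lemma with $m=2^kR$. A ball of radius $m$ has at least $\min\{V,m\}$ agents, so it meets a cell with at least $\min\{V,m\}/\Gamma$ agents. Assign every agent to the nearest such cell, with a fixed tie-breaking rule. The resulting *groups of scale $k$* partition the agents, have diameter $\mathcal O(2^kR\Gamma)$ in the graph metric, and satisfy

$$|g|\ge\min\{V,2^kR\}/\Gamma. \tag{1}$$

**Teams.** Let $l_*$ be the least $l\ge0$ with $r_l\ge\sqrt K$. For each *level* $0\le l\le l_*$, apply the lemma with $m=\Gamma r_l$. For a cell $H$, let $A_H$ be the first of the sets $B(H,r_l),B(H,2r_l),\dots$ that satisfies

$$|B(A_H,r_l)|\le2|A_H|. \tag{2}$$

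Since $2^{\Gamma-1}>V$, we have $A_H\subseteq B(H,\Gamma r_l)$. Hence each agent lies in at most $\Gamma$ sets $A_H$ per level, and each $A_H$ has diameter at most $d_l=\Gamma^3r_l$.

For $0\le\nu\le l$, the *team* $C=(H,\nu)$ has members $A_C=A_H$, rate $a_C=2^{\nu-l}\Gamma^{-3}$, and mass $\mu_C=a_C|A_C|$. Its *stage* is $(l,\nu)$, and its *center* is its member of least index.

Every agent lists the teams whose cell contains it, in lexicographic order of stages. Its *home team* is the first one that has not retired. If none remains, uniform play replaces the home team. A team is *active* while it is some agent's home team, so its active blocks form an interval. An active team publishes a distribution $p_t^C$, defined in Section 3.4.

### 3.3 Sampling and Multiscale Estimates

A *label* is a pair $e=(i,j)$ of an arm $i$ and a class $0\le j\le j_*=\lceil\log_2(2T)\rceil$. Labels start open and may be closed permanently (Section 3.5). Put $\gamma_j=2^{-j}/(8K)$. In every round, agent $v$ chooses one of the following mutually exclusive options.

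- **Test.** With probability $\gamma_j$ for each label $e=(i,j)$, it takes *ticket* $e$. It plays arm $i$ if $e$ is open at $v$ in this block, and otherwise samples from its home team.
- **Serve.** With probability $a_C$ for each active team with $v\in A_C$, it serves $C$ as described in Section 3.4. This may also produce a ticket.
- **Follow.** With the remaining probability, it samples from its home team.

Testing and serving each have total probability at most $1/4$.

For a group $g$, let $P_s^g(e)$ be the sum of its members' probabilities of taking ticket $e$ in a round of block $s$. Define

$$\widehat L_s^g(e)=\frac1{P_s^g(e)}\sum_{t\text{ in block }s}\ \sum_{u\in g}\ell_t(i)\,\mathbf 1\{u\text{ takes ticket }e\text{ in round }t\},$$

$$\widehat L_s^{C,k}(e)=\sum_{g\text{ of scale }k}\frac{|A_C\cap g|}{|A_C|}\widehat L_s^g(e).$$

These quantities are defined for all labels. An agent only computes them for labels that it does not know to be closed.

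Let $2^{k_*}$ be the least power of two above $N$. A *dyadic interval of scale $k$* is a set $\{a2^k,\dots,(a+1)2^k-1\}\subseteq\{0,\dots,2^{k_*}-1\}$. Let $\kappa(s,b)\le\Gamma$ be the number of dyadic intervals containing both $s$ and $b$. For $s\le b-2$, put

$$k(s,b)=\max\{k:\lfloor b/2^k\rfloor-\lfloor s/2^k\rfloor\ge2\}.$$

Decisions for block $b$ estimate block $s$ at scale $k(s,b)$.

The two intervals $I\ni s$ and $J\ni b$ of that scale form a *tile* $(I,J)$. The products $I\times J$ partition the pairs with $s\le b-2$, and $\kappa$ has a constant value $\kappa(I,J)$ on each tile. The interval $J$ lies two or three positions after $I$. Thus an interval occurs in at most two tiles in each role.

### 3.4 Team Updates

Fix an active team of level $l$. It uses the labels of classes $j\ge l$. Each has a *height* $h(e)$, initially $\exp(-\Gamma)$, and a current *epoch*, which initially starts at the team's first active block. Let $y_b$ be the total loss of the plays that serve the team in block $b$, divided by $\mu_C$.

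**Between blocks.** The center prepares block $b$ halfway through block $b-1$, or upon activation if $b$ is the team's first block.

1. It drops all labels that it knows to be closed.
2. For each remaining label $e=(i,j)$, with epoch start $\tau$, it forms $\widehat\rho_{s,b}(e)=y_s-\widehat L_s^{C,k(s,b)}(e)$. If $\sum_{s=\tau}^{b-2}\widehat\rho_{s,b}(e)$ has absolute value at least $\Delta_j$ and sign $\sigma$, the epoch is *complete*. A new epoch then starts at $\tau=b$, with
$$h(e)\leftarrow\max\{\exp(-\Gamma),\ h(e)\exp(\sigma\epsilon+\epsilon^2)\}. \tag{3}$$
3. If $\sum_{e=(i,j)}h(e)\Delta_j>\Delta_l$, the team **retires** and is inactive from block $b$ on.
4. Otherwise it sets the *stakes*
$$x_b(e)=h(e)\Big(1+\theta_j\sum_{s=\tau}^{b-2}\kappa(s,b)\,\widehat\rho_{s,b}(e)\Big), \tag{4}$$
with the bracket clipped to $[1/2,3/2]$.

Write $h_b(e)$ for the height used in block $b$. It is zero when the label is unused or the team is inactive. Step 3 ensures $\sum_eh_b(e)\le1$ and $\|x_b\|_1\le3/2$. Let $w_b$ be the distribution of the arm of a label drawn from $x_b/\|x_b\|_1$.

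**Within a block.** Number the rounds $t=1,\dots,q$, and put $\beta=4/\Delta_l$. A serving agent flips a fair coin. On heads it *probes*: it draws a label from $x_b/\|x_b\|_1$, takes that ticket, and plays its arm. Let

$$\phi_t(i)=\frac2{\mu_C}\,(1-\ell_t(i))\cdot\#\{\text{probes of arm }i\text{ for }C\text{ in round }t\},\qquad \Phi_t=\sum_{1\le s\le t}\phi_s .$$

On tails it samples from $w_b+2\beta(\Phi_{t-d_l}-\|\Phi_{t-d_l}\|_1w_b)$, or from $w_b$ if $2\beta\|\Phi_{t-d_l}\|_1>1$. The team distribution $p_t^C$ is the law of the served arm. Outside that exceptional case,

$$p_t^C=w_b+\beta\big(\Phi_{t-d_l}-\|\Phi_{t-d_l}\|_1w_b\big). \tag{5}$$

### 3.5 Local Tests

At the start of block $b$, agent $v$ considers the labels that it does not know to be closed. It computes $\widehat L(e)=\sum_{s=1}^{b-2}\widehat L_s^{g_s}(e)$, where $g_s$ is its group of scale $k(s,b)$. It closes $e=(i,j)$ if $j<j_*$ and some considered label $e'=(i',j')$ satisfies

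$$\widehat L(e)-\widehat L(e')>(\Gamma^6+1)\Delta_j+\Delta_{j'}. \tag{6}$$

The surviving labels are *open at $v$* in block $b$. Closures are forwarded with all other information.

## 4 Main Results

**Theorem 4.1 (Few Agents Are Hurt).** *For every connected graph, all $K\ge2$ and $V,T\ge1$, and every adversary with $M$ adaptive arms, the algorithm has the following property with probability at least $1-\delta$. For all real $r\ge1$, the set*

$$S_r=\Big\{v:\mathrm{Reg}^v>\Gamma^{18}\big(\sqrt{rT}+\sqrt{KT/V}+\sqrt K\big)\Big\}$$

*satisfies $r\,|B(S_r,r)|\le M$.*

For $M=K$ the conclusion is automatic when $r\le K/V$. The term $\sqrt{KT/V}$ can therefore be dropped in that case, at the cost of a factor of two.

The lower bounds below allow the algorithm to know the graph and the adversary's strategy. In them, $c>0$ is an absolute constant.

**Theorem 4.2 (Every Such Set Can Be Hurt).** *Fix a connected graph, a nonempty set $S$, and an integer $r$ with $c^{-1}\log K\le r\le T$ and $r\,|B(S,r)|\le M$. There is an adversary with $M$ adaptive arms such that, under every algorithm, $\min_{v\in S}\mathrm{Reg}^v\ge c\sqrt{rT}$ with probability at least $c$.*

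For $M=K\le T$, these two theorems characterize the vulnerable sets of every graph up to logarithmic factors. For shorter horizons the additive $\sqrt K$ need not be tight on every graph, but it is tight on the path.

**Theorem 4.3 (Regret Profile).** *Let $K\ge2$ and $V,T\ge1$, and define*

$$\mathsf P(n)=\min\Big\{T,\ \sqrt K+\sqrt{T\big(1+K/V+\min\{\sqrt K,K/n\}\big)}\Big\}.$$

*(i) On every connected graph and against every adaptive adversary, with probability at least $1-\delta$, the algorithm has $\mathrm{Reg}_{(n)}\le\mathcal O(\Gamma^{18}\mathsf P(n))$ for all $n\le V$.*

*(ii) On the $V$-vertex path, for every $n\le\lceil cV\rceil$, there is an adaptive adversary under which every algorithm has $\mathrm{Reg}_{(n)}\ge c\,\mathsf P(n)$ with probability at least $c$.*

**Corollary 4.4 (Average and Oblivious Regret).** *On every connected graph, with probability at least $1-\delta$, the bound $\widetilde{\mathcal O}(\sqrt{KT/V}+\sqrt T+\sqrt K)$ holds for $V^{-1}\sum_v(\mathrm{Reg}^v)_+$ against an adaptive adversary, and for $\max_v\mathrm{Reg}^v$ against an oblivious adversary.*

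The first claim follows by averaging Theorem 4.3(i) over $n$, using $\sum_{n\le V}n^{-1/2}\le2\sqrt V$. The second is Theorem 4.1 with $M=0$ and $r=1$. After capping at $T$, both are optimal on the worst graph up to logarithmic factors, by Theorem 4.3(ii) and by Theorem 4.4 of Anonymous (2027), respectively.

# Appendix

## A Implementation Details

**Parameters.** Since $R=\mathcal O(\sqrt T+\sqrt{KT/V}+\sqrt K)$, Theorem 4.1 is trivial when $T\le\Gamma^{10}R$. Assume otherwise. Then $r_0\le R^2/T\le R$, and $r_l\le\max\{r_0,4\sqrt K\}$ for $l\le l_*$. Every team of level $l$ therefore satisfies

$$\begin{gathered}\max\{T,K,KT/V\}\le R^2,\qquad r_l\le4R,\qquad 2^l\le2R,\\ \Delta_l^2\ge\Gamma^{20}r_lT,\qquad \mu_C\ge\Gamma^{-3}2^{-l}\ge\Gamma^{-3}/r_l,\qquad q\mu_C\ge\Gamma^2/2.\end{gathered} \tag{7}$$

Constants in $\mathcal O(\cdot)$ are absolute and do not depend on $c_0$. We choose $c_0$ so that $\Gamma$ exceeds any required constant and the numbers of scales, levels, and classes. We also require $\exp(\Gamma)$ to exceed $1/\delta$ times each fixed polynomial in $KVT$ that occurs below. This is not circular, because $\Gamma\le T$.

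**Proof of Lemma 3.1.** Make $\Gamma$ independent trials. In each, every agent $z$ draws an exponential shift $\chi_z$ of mean $5m$. Its score at $v$ is $\chi_z-\mathrm{dist}(z,v)$. Say that $z$ *captures* $v$ if its score at $v$ exceeds all others by more than $2m$.

For every real $a$, we have $\mathbb P(\chi_z>a+2m)\ge\exp(-2/5)\,\mathbb P(\chi_z>a)$. Conditioning on the other shifts and summing over $z$ shows that $v$ is captured with probability at least $\exp(-2/5)>1-\exp(-1)$. Hence, outside the stated failure probability, every agent is captured in some trial and all shifts are at most $5m\Gamma$.

A cell consists of the agents with the same first successful trial and the same captor. An agent's own score is nonnegative. Its captor is therefore within distance $5m\Gamma$, and agents beyond distance $5m\Gamma+2m$ are irrelevant. This proves the first and third claims.

If $z$ captures $v$, then $z$ has the unique top score at every point of $B(v,m)$. A ball of radius $m$ thus meets at most one cell per trial. ∎

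We use at most $2\Gamma$ partitions. From now on we condition on shifts for which all of them succeed, which has probability at least $1-\delta/3$.

**Timing.** Teams are determined within distance $\mathcal O(\Gamma^2R)$, so they are known early in block $0$. Since $d_l\le4q/\Gamma^2$, half a block suffices to announce a retirement, activate the next teams, and distribute their stakes. Every member knows $\Phi_{t-d_l}$ before round $t$.

At least $2^k$ full blocks separate $s$ from $b$ when $k=k(s,b)$. The data and group structure needed for the corresponding estimate lie within distance $d_l+\mathcal O(2^kR\Gamma)<2^kq/3$, so they arrive in time.

Finally, a record carries all closures known to its author. If an agent does not know that $e$ is closed, then every holder of ticket $e$ in the records it uses actually played the arm. All estimates required by the algorithm are therefore computable.

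## B Proof of Theorem 4.1

### B.1 Supporting Lemmas

We use one concentration inequality, a form of Freedman's (1975). Let $Z_{u,t}$ be determined by the past, $\ell_t$, and agent $u$'s fresh randomness in round $t$. Let $\mathbb E_t$ condition on the past and $\ell_t$. If $|Z_{u,t}|\le1/\lambda$, then with probability at least $1-\exp(-x)$,

$$\sum_{u,t}(Z_{u,t}-\mathbb E_tZ_{u,t})\le\lambda\sum_{u,t}\mathbb E_tZ_{u,t}^2+x/\lambda. \tag{8}$$

This follows from $\exp(a)\le1+a+a^2$ for $|a|\le1$ and Markov's inequality.

For an active block $b$ of a team, with rounds numbered $1,\dots,q$, define

$$c_t=\langle w_b,\ell_t\rangle\mathbf 1-\ell_t,\qquad c_{1:t}=\sum_{s\le t}c_s,\qquad \psi_t=\phi_t-\mathbb E_t\phi_t,$$

$$\zeta_b=y_b-\sum_t\langle p_t^C,\ell_t\rangle+\beta\sum_t\langle\psi_t,c_{1:t}\rangle .$$

Note that $\mathbb E_t\phi_t(i)=w_b(i)(1-\ell_t(i))$, and that $c_{1:t}$ is fixed before the draws of round $t$.

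**Lemma B.1 (Accuracy).** *With probability at least $1-\delta/3$, all of the following hold.*

*(a) For every group $g$ of scale $k$, label $e=(i,j)$, and interval $I\subseteq[1,N]$ of at most $2^k$ blocks,*
$$\Big|\sum_{s\in I}\big(\widehat L_s^g(e)-L_s(i)\big)\Big|\le2\Gamma^{-4}\Delta_j.$$

*(b) In every active block of every team, $y_b\le2q$, $\|\Phi_q\|_1\le2q$, and $\zeta_b^2=\mathcal O(q\Gamma/\mu_C)$.*

*(c) For every team of level $l$, the sum of $y_b-\sum_t\langle p_t^C,\ell_t\rangle$ over any interval of active blocks has absolute value at most $\Delta_l$. The sum of $\|x_b\|_1\zeta_b$ over all active blocks is at most $\Delta_l$.*

*Proof.* For (a), let $Z_{u,t}$ be the summands of $\widehat L_s^g(e)$. We have $P_s^g(e)\ge\gamma_j|g|$. By (1), (7), and $K/V\le R$,

$$|Z_{u,t}|\le\frac{8\Gamma2^jK}{\min\{V,R\}}\le2^jq,\qquad \sum\mathbb E_tZ_{u,t}^2\le8\Gamma2^jK\,\frac{\min\{T,2^kq\}}{\min\{V,2^kR\}}\le8\Gamma2^jqR .$$

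Apply (8) to both signs, with $\lambda=1/(2^jq)$ and $x=\Gamma$. The deviation is at most $8\Gamma R+\Gamma2^jq\le2\Gamma^{-4}\Delta_j$.

For (b) and (c), each deviation is a sum of variables $Z_{u,t}-\mathbb E_tZ_{u,t}$ over at most $T'$ rounds, where $T'\in\{q,T\}$. Here $Z_{u,t}=\mathcal O(1/\mu_C)$, because $\beta q\le1$, and $Z_{u,t}$ vanishes unless $u$ serves $C$. The second moments sum to $\mathcal O(T'/\mu_C)$. Since $T'\mu_C\ge\Gamma^2/2$, inequality (8) bounds the deviation by $\mathcal O(\sqrt{T'\Gamma/\mu_C})$. This is at most $q$ for $T'=q$ and at most $\Delta_l$ for $T'=T$.

A union bound over polynomially many events completes the proof. ∎

On this event, (5) always holds. For fixed $b$, at most two tiles per scale have $b\in J$. Hence the multiscale estimate of any subinterval of $[1,b-2]$, by an agent or a team, has error at most

$$4\Gamma^{-3}\Delta_j. \tag{9}$$

For a team and a label $e=(i,j)$, write $\rho_b=y_b-L_b(i)$ and $\rho(I)=\sum_{b\in I}\rho_b$, with $y_b=0$ in inactive blocks. Then $|\rho_b|\le2q$. Lemmas B.2–B.4 below hold on the event of Lemma B.1.

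**Lemma B.2 (Epochs).** *Every prefix $I$ of an epoch has $|\rho(I)|\le(1+\epsilon)\Delta_j$. A complete epoch $E$ of sign $\sigma$ has $|\rho(E)-\sigma\Delta_j|\le\epsilon\Delta_j$. The clipping in (4) is never used.*

*Proof.* If block $b>\tau$ belongs to the epoch, then step 2 did not end it when block $b$ was prepared. By (9),
$$|\rho([\tau,b])|\le\Delta_j+4\Gamma^{-3}\Delta_j+4q\le(1+\epsilon)\Delta_j.$$
The case $b=\tau$ is immediate. If step 2 ends the epoch, then similarly $\sigma\rho(E)\ge(1-\epsilon)\Delta_j$.

The sum in (4) is a sum, over the at most $\Gamma$ dyadic intervals $J\ni b$, of estimates of $\rho(J\cap[\tau,b-2])$. Each estimate has absolute value at most $3\Delta_j$, and $3\Gamma\Delta_j\theta_j=1/2$. ∎

Let $j_b(i)$ be one plus the largest class of arm $i$ that any agent has closed up to and including the start of block $b$. Put $j_b(i)=0$ if there is no such class.

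**Lemma B.3 (Active Teams Have Small Regret).** *If a team of level $l$ is active on an interval $I\subseteq[1,b]$, then for every arm $i$,*

$$\sum_{t\text{ in the blocks of }I}\big(\langle p_t^C,\ell_t\rangle-\ell_t(i)\big)\le2\Gamma^3\big(\Delta_l+\Delta_{j_b(i)}\big).$$

*Proof.* Let $j=\max\{l,j_b(i)\}$. The label $(i,j)$ is used throughout $I$, and its height stays in $[\exp(-\Gamma),1]$. By (3) and Lemma B.2, a complete epoch $E$ changes $\log h$ by at least $\epsilon\rho(E)/\Delta_j$.

The first and last epochs meeting $I$ contribute at most $3\Delta_j$ each to $\rho(I)$. The epochs between them contribute at most $\Gamma\Delta_j/\epsilon=\Gamma^3\Delta_j$ in total. Lemma B.1(c) adds at most $\Delta_l$. ∎

### B.2 Analysis of One Retirement

We show that a team retires only if its sampling noise is correlated with loss totals. Two quantities measure this correlation. For correlation within blocks, put

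$$X_b=\sum_t\langle\psi_t,c_{1:q}\rangle,\qquad \mathrm{Var}_b=\sum_iw_b(i)\,c_{1:q}(i)^2,\qquad \mathcal X_C=\sum_{b\text{ active}}\big(2|X_b|-\tfrac14\mathrm{Var}_b\big)_+ .$$

For correlation across blocks, let $\xi_s^k(e)=\widehat L_s^{C,k}(e)-L_s(i)$, and let $z_J(e)$ be $\rho(J)$ clipped to $[-3\Delta_j,3\Delta_j]$. Put

$$\mathcal S_C=\sum_{e=(i,j)}\theta_j\sum_{\text{tiles }(I,J)}\ \sum_{s\in I}h_s(e)\Big[\kappa(I,J)\,\xi_s^k(e)\,z_J(e)-\epsilon2^{-k}z_J(e)^2\Big], \tag{10}$$

where $k$ is the scale of the tile and terms with $h_s(e)=0$ vanish.

**Lemma B.4 (Retirement Requires Correlation).** *A team of level $l$ that retires satisfies $\mathcal S_C+6\mathcal X_C/\Delta_l\ge\Delta_l$.*

*Proof.*

**One epoch.** Fix a label $e=(i,j)$ and an epoch $E$ of height $h$. By (4),

$$\sum_{b\in E}x_b(e)\rho_b=h\rho(E)+h\theta_j\Big[\sum_{\substack{s,b\in E\\ s\le b-2}}\kappa(s,b)\rho_s\rho_b-\sum_{(I,J)}\kappa(I,J)\,\xi^k(I\cap E)\,\rho(J\cap E)\Big],$$

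where $\xi^k(\cdot)$ denotes the sum of $\xi_s^k(e)$ over a set of blocks.

The definition of $\kappa$ gives $\sum_{s,b\in E}\kappa(s,b)\rho_s\rho_b=\sum_{J\text{ dyadic}}\rho(J\cap E)^2$. The terms with $|s-b|\le1$ total at most $3\Gamma\sum_{b\in E}\rho_b^2$. The largest dyadic interval contains $E$ strictly, since it contains block $0$. The first sum in the bracket is therefore at least

$$\tfrac12\rho(E)^2+\tfrac12\sum_{J\subseteq E}\rho(J)^2-\tfrac32\Gamma\sum_{b\in E}\rho_b^2 .$$

Let $h\theta_j\Xi(E)$ be the part of (10) with this label and with $s\in E$. We compare $\Xi(E)$ with the second sum in the bracket, tile by tile.

- If $I\cap E$ is empty, both terms vanish.
- If $J\subseteq E$, then $z_J=\rho(J)$ by Lemma B.2. The terms differ by at most $\epsilon\rho(J)^2$. Each $J$ occurs at most twice, so $\frac12\sum_{J\subseteq E}\rho(J)^2$ covers these differences.
- Otherwise, $I$ starts no later than the last block of $E$, and $J$ ends after that block. There are at most eight such tiles per scale. By Lemma B.1(a), the terms differ by at most $(12\Gamma^{-3}+9\epsilon)\Delta_j^2$ on each. The total is at most $\Delta_j^2/8$.

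We conclude that

$$\sum_{b\in E}\Big(x_b(e)\rho_b+\frac{h\rho_b^2}{4\Delta_j}\Big)+h\theta_j\Xi(E)\ \ge\ h\rho(E)+h\theta_j\Big(\tfrac12\rho(E)^2-\tfrac18\Delta_j^2\Big). \tag{11}$$

**Summing epochs.** If $E$ is complete, then $\rho(E)^2\ge\frac34\Delta_j^2$. The right side of (11) is then at least
$$h\rho(E)+\frac{h\Delta_j}{24\Gamma}\ \ge\ h\Delta_j(\sigma+3\epsilon).$$
By (3), the next height $h'$ satisfies $h'-h\le h(\sigma\epsilon+3\epsilon^2)+\exp(-\Gamma)$. The right side of (11) is thus at least $\Gamma^2\Delta_j(h'-h-\exp(-\Gamma))$.

Each label has at most one incomplete epoch, and this epoch has the label's final height. For it, the right side of (11) is at least $-2h\Delta_j$.

Sum over all epochs and labels. The heights telescope, and all terms involving $\exp(-\Gamma)$ total at most one. At retirement the final heights satisfy $\sum_eh(e)\Delta_j>\Delta_l$. The right sides therefore sum to at least $(\Gamma^2-2)\Delta_l-1\ge3\Delta_l$.

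On the left, we have $h/(4\Delta_j)\le\beta x_b(e)/8$. Put $f_b=y_b-\langle w_b,L_b\rangle$. Under $w_b$, the quantity $y_b-L_b(i)$ has mean $f_b$ and variance $\mathrm{Var}_b$. Hence

$$3\Delta_l\le\mathcal S_C+\sum_{b\text{ active}}\|x_b\|_1\Big(f_b+\frac\beta8\big(f_b^2+\mathrm{Var}_b\big)\Big). \tag{12}$$

**One block.** By (5), $\langle p_t^C-w_b,\ell_t\rangle=-\beta\langle\Phi_{t-d_l},c_t\rangle$. Replacing $\Phi_{t-d_l}$ by $\Phi_{t-1}$ changes $\sum_t\langle\Phi_{t-d_l},c_t\rangle$ by at most $d_l\|\Phi_q\|_1\le2d_lq$.

The vectors $\mathbf 1-\ell_s$ and $c_s$ differ by a constant, and $\langle w_b,c_t\rangle=0$. Consequently,

$$\begin{aligned}\sum_t\langle\Phi_{t-1},c_t\rangle&=\sum_{s<t}\sum_iw_b(i)c_s(i)c_t(i)+\sum_s\langle\psi_s,c_{1:q}-c_{1:s}\rangle\\&=\tfrac12\mathrm{Var}_b+\mathcal O(q)+X_b-\sum_s\langle\psi_s,c_{1:s}\rangle .\end{aligned}$$

Thus $f_b=\zeta_b-\beta Q_b$, where $Q_b=X_b+\frac12\mathrm{Var}_b+\mathcal O(d_lq)$.

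Lemma B.1(b) gives $|X_b|\le3q^2$, so $|Q_b|=\mathcal O(q^2)$. As $\beta q\le4\Gamma^{-5}$, we obtain $f_b^2\le2\zeta_b^2+|Q_b|$. It follows that

$$f_b+\frac\beta8\big(f_b^2+\mathrm{Var}_b\big)\le\zeta_b+\beta\big(2|X_b|-\tfrac14\mathrm{Var}_b\big)+\mathcal O\big(\beta q(d_l+\Gamma/\mu_C)\big).$$

Insert this in (12). The first terms sum to at most $\Delta_l$, by Lemma B.1(c). The second terms sum to at most $\frac32\beta\mathcal X_C=6\mathcal X_C/\Delta_l$. By (7), the third terms sum to $\mathcal O(\Gamma^4r_lT/\Delta_l)\le\Delta_l$. ∎

### B.3 Analysis of Simultaneous Retirements

The next lemma uses the fact that all teams face the same losses.

**Lemma B.5 (A Shared Correlation Budget).** *Outside an event of probability $\delta/3$, the following holds whenever the conclusions of Lemma B.1 hold. For every stage $(l,\nu)$ and every nonempty set $F$ of its teams,*

$$\sum_{C\in F}\mu_C\mathcal X_C=\mathcal O\big(\Gamma T(M+|F|)\big),\qquad \sum_{C\in F}\mu_C\mathcal S_C\le\mathcal O\big(\Gamma^5T(M+|F|)/\Delta_l\big).$$

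*Proof.* We replace every quantity that depends on the future by a fixed guess, apply (8), and take a union bound over the guesses and over $F$. The totals of nonadaptive arms are fixed and need no guess. Other real guesses lie on a grid of spacing $\exp(-\Gamma)$, so each has at most $\exp(2\Gamma)$ values. Both expressions below are Lipschitz in the guesses, with constants polynomial in $KVT$. Rounding the true values therefore changes them by at most $1/\Delta_l$. There are at most $V^{|F|}$ sets of a given size.

**Within blocks.** Fix guesses $\Lambda_b\in[0,q]^K$ for $L_b$ and signs $\sigma_{C,b}\in\{-1,0,1\}$. Compute $X_b^C$ and $\mathrm{Var}_b^C$ with $\langle w_b^C,\Lambda_b\rangle\mathbf 1-\Lambda_b$ in place of $c_{1:q}$. If $u$ probes arm $i$ for $C\in F$ in round $t$ of block $b$, put

$$Z_{u,t}=4\sigma_{C,b}\,(1-\ell_t(i))\big(\langle w_b^C,\Lambda_b\rangle-\Lambda_b(i)\big),$$

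and otherwise put $Z_{u,t}=0$. Then $|Z_{u,t}|\le4q$. Summing over $C\in F$ and their active blocks,

$$\sum(Z_{u,t}-\mathbb E_tZ_{u,t})=\sum_{C,b}2\mu_C\sigma_{C,b}X_b^C,\qquad \sum\mathbb E_tZ_{u,t}^2\le8q\sum_{C,b}\mu_C\sigma_{C,b}^2\mathrm{Var}_b^C .$$

Use $\lambda=1/(32q)$ and $x=\mathcal O(\Gamma N(M+|F|))$, large enough for the union bound. This gives

$$\sum_{C,b}\mu_C\big(2\sigma_{C,b}X_b^C-\tfrac14\sigma_{C,b}^2\mathrm{Var}_b^C\big)\le\mathcal O\big(\Gamma T(M+|F|)\big).$$

Choose the guesses nearest to the true totals and maximize over the signs. This proves the first bound.

**Across blocks.** Restrict (10) to tiles of one scale $k$ and one offset, two or three. Each block $s$ then lies in the first interval of at most one tile $(I,J)$.

For each $J$, guess the totals $L_J(i)\in[0,2^kq]$ and, for each $C\in F$, the scalar $\sum_{b\in J}y_b^C\in[0,2^{k+1}q]$. These $2^{k_*-k}(M+|F|)$ guesses determine all $z_J^C(e)$, and $|z_J^C(e)|\le2^{k+1}q$.

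Put $\mu_{C,g}=a_C|A_C\cap g|$, so that $\sum_g\mu_{C,g}=\mu_C$. A member of an active team $C$ probes label $e$ with probability $a_Cx_s^C(e)/(2\|x_s^C\|_1)\ge a_Ch_s^C(e)/6$. Hence

$$\sum_{C\in F}\mu_{C,g}\,h_s^C(e)\le6P_s^g(e). \tag{13}$$

If $u\in g$ takes ticket $e=(i,j)$ in round $t$ of block $s\in I$, put

$$Z_{u,t}=\frac{\kappa(I,J)\,\theta_j\,\ell_t(i)}{P_s^g(e)}\sum_{C\in F}\mu_{C,g}\,h_s^C(e)\,z_J^C(e),$$

and otherwise put $Z_{u,t}=0$. The heights and ticket probabilities are fixed before block $s$. The centered sum of these variables is exactly the part of the restricted sum $\sum_C\mu_C\mathcal S_C$ that is linear in $z$.

By (13) and $\theta_j\le\theta_l$, we have $|Z_{u,t}|\le2^{k+1}q/\Delta_l$. Cauchy–Schwarz and (13) give

$$\begin{aligned}\sum_{t\text{ in block }s}\sum_u\mathbb E_tZ_{u,t}^2&\le q\sum_{g,e}\frac{\Gamma^2\theta_j^2}{P_s^g(e)}\Big(\sum_{C\in F}\mu_{C,g}h_s^C(e)z_J^C(e)\Big)^2\\&\le\frac{q\Gamma}{\Delta_l}\sum_{C\in F}\sum_e\mu_C\,\theta_j\,h_s^C(e)\,z_J^C(e)^2 .\end{aligned}$$

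Take $\lambda=\Delta_l/(\Gamma^32^kq)$. The negative quadratic term of (10) then covers the variance term of (8). With $x=\mathcal O(\Gamma2^{k_*-k}(M+|F|))$, the restricted sum is at most
$$x/\lambda=\mathcal O\big(\Gamma^4T(M+|F|)/\Delta_l\big).$$
Summing over at most $2\Gamma$ choices of scale and offset proves the second bound. ∎

From now on, assume the conclusions of Lemmas B.1 and B.5. Let $F$ be the set of teams of stage $(l,\nu)$ that retire. Lemmas B.4 and B.5, together with (7), give

$$\sum_{C\in F}\mu_C\le\mathcal O(\Gamma^{-15})\,\frac{M+|F|}{r_l}.$$

Each mass is at least $\Gamma^{-3}/r_l$, so the left side absorbs the term involving $|F|$. Therefore

$$\sum_{C\in F}\mu_C\le\frac{M}{8\Gamma^3r_l}. \tag{14}$$

Let $U_l$ be the union of the member sets of all retired teams of the stages $(l',l)$ with $l'\ge l$. By (14), the member sets from stage $(l',l)$ have total size at most
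$$\frac{2^{l'-l}M}{8r_{l'}}=\frac{2^{l-l'}M}{8r_l}.$$
Using (2) and summing over $l'$, we obtain

$$r_l\,|B(U_l,r_l)|\le M/2. \tag{15}$$

A nonempty set has at least $\min\{V,r_{l_*}\}\ge K/r_{l_*}$ agents within distance $r_{l_*}$. Thus $U_{l_*}$ is empty.

### B.4 Analysis of Individual Regret

**Lemma B.6.** *Every agent $v\notin U_l$ has $\mathrm{Reg}^v\le\mathcal O(\Gamma^7\Delta_l)$.*

*Proof.*

**Home teams.** The last level-$l$ team on $v$'s list never retires. Thus $v$ has at most $\Gamma^2$ home teams, all of level at most $l$. Let $\mathcal R(I,i)$ be the regret of its home distributions against arm $i$ on the blocks of $I$. By Lemma B.3, every interval $I\subseteq[1,b]$ satisfies

$$\mathcal R(I,i)\le2\Gamma^5\big(\Delta_l+\Delta_{j_b(i)}\big). \tag{16}$$

Let $\mathcal R^*=\max_{b,i}\mathcal R([1,b],i)$. Suppose $j=j_b(i)\ge1$, so that some agent closed $(i,j-1)$. By (6) and (9), there are $s\le b$ and an arm $i'$ with $L_{[1,s]}(i)\ge L_{[1,s]}(i')+\Gamma^6\Delta_j/2$. Splitting $[1,b]$ at $s$ and using (16) on the second part gives

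$$\mathcal R([1,b],i)\le\mathcal R^*+2\Gamma^5\Delta_l-\Gamma^6\Delta_j/4 . \tag{17}$$

At a maximizer of $\mathcal R^*$, either $j=0$ or (17) applies. In both cases $\Delta_j\le\Delta_l$, so (16) gives $\mathcal R^*\le4\Gamma^5\Delta_l$.

Now fix any arm $i$, and put $j=j_N(i)$ and $\mathcal R=\mathcal R([1,N],i)$. Using (17) if $j\ge1$, and the bound on $\mathcal R^*$ if $j=0$, we get

$$\mathcal R\le\Gamma^6\Delta_l-\Gamma^6\Delta_j/4 . \tag{18}$$

**Testing and serving.** Each label, and each team that $v$ serves, diverts a fixed probability $a$ from the home distribution during one interval $I$. Let $Q$ be the regret against $i$ on $I$ of the distribution used instead. The diversion adds $a(Q-\mathcal R(I,i))$ to the regret of $v$'s action distributions.

Applying (16) before and after $I$ gives $-\mathcal R(I,i)\le-\mathcal R+4\Gamma^5(\Delta_l+\Delta_j)$. The diverted probabilities sum to some $\bar a\le1/2$. The regret of $v$'s action distributions is therefore at most

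$$(1-\bar a)\mathcal R+2\Gamma^5(\Delta_l+\Delta_j)+\sum aQ . \tag{19}$$

A label $(i',j')$ is tested on a prefix $[1,b]$. If $j'<j_*$, it survived test (6) in block $b$ against the label $(i,j)$, which is never closed. By (9), $Q\le2\Gamma^6\Delta_{j'}+2\Delta_j$. This also holds for $j'=j_*$, because $\Delta_{j_*}\ge T$. Weighted by $\gamma_{j'}$, all tests together contribute at most $\Gamma^7\Delta_0+\Delta_j$.

Next, suppose $v$ serves a team $(H,\nu)$ of level $l'$. Then $\nu\le l$, since otherwise $(H,l)$ has retired and $v\in U_l$. Hence $a_C\Delta_{l'}\le\Gamma^{-3}\Delta_l$. The agent belongs to at most $\Gamma^3$ teams, so by Lemma B.3 service contributes at most $2\Gamma^3(\Delta_l+\Delta_j)$.

By (18), expression (19) is at most

$$\mathcal O(\Gamma^7\Delta_l)+\mathcal O(\Gamma^5\Delta_j)-\Gamma^6\Delta_j/8\ \le\ \mathcal O(\Gamma^7\Delta_l).$$

The rounds outside blocks $1,\dots,N$ add at most $2q$. By Azuma's inequality, every agent's realized loss exceeds the sum of its conditional means by at most $\sqrt{2T\Gamma}$, except with total probability $V\exp(-\Gamma)$. We include these $V$ events in the union bound of Lemma B.1. ∎

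**Proof of Theorem 4.1.** The events above hold together with probability at least $1-\delta$. Given $r$, let $l$ be the least level with $r_l\ge r$, or $l=l_*$ if there is none. Then $r_l\le\max\{r_0,4r\}$, so

$$\Gamma^7\Delta_l=\mathcal O\big(\Gamma^{17}(\sqrt{rT}+\sqrt{KT/V}+\sqrt K)\big).$$

Lemma B.6 gives $S_r\subseteq U_l$. Either $r\le r_l$ and (15) applies, or $l=l_*$ and $S_r$ is empty. ∎

## C Lower Bounds and the Regret Profile

We use a standard moment fact. If $\mathbb EX=0$, $\mathbb EX^2=\Omega(a^2)$, and $\mathbb EX^4=\mathcal O(a^4)$, then $X=\Omega(a)$ with probability $\Omega(1)$. Indeed, Hölder's inequality gives $2\,\mathbb EX_+=\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$, and the Paley–Zygmund inequality applies to $X_+$.

### C.1 Proof of Theorem 4.2

The construction only needs $2\le r\le T$ and $r|B(S,r)|\le M$.

**The adversary.** Divide time into periods of $m=\lfloor r/2\rfloor$ rounds. Nonadaptive arms always have loss $1/2$, as do all arms in leftover rounds. The *cone* of a period consists of the pairs $(u,\tau)$ with $1\le\tau\le m$ and $\mathrm{dist}(u,S)\le m-\tau$. It contains at most $M/2$ plays.

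At the start of each period, draw independent uniform signs $\sigma(i)$ for the adaptive arms. Arm $i$ has loss $(1+\sigma(i))/2$ up to and including the first round $\tau_i$ in which it is played in the cone. Afterwards its loss is $1/2$. Put $\tau_i=m$ if it is never played there.

**The agents gain nothing.** Condition on all agents' random seeds and on the earlier periods. An observation at $(u',\tau')$ can reach $(u,\tau)$ only if $\tau'<\tau$ and $\mathrm{dist}(u,u')\le\tau-\tau'$. If the second pair is in the cone, then so is the first. By induction, the cone's actions in round $\tau$ depend only on the signs of arms played in the cone before that round.

An agent in $S$ therefore receives either loss $1/2$ or a fair coin that is independent of the cone's history. In the filtration that reveals the cone round by round, and everything else at the end of each period, its losses have conditional mean $1/2$. By Azuma's inequality, its total loss is below $T/2-a\sqrt{rT}$ with probability at most $\exp(-2a^2r)$.

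**Some arm gains.** The same induction shows that $\tau_i$ does not depend on $\sigma(i)$. The loss of arm $i$ in a period is $m/2+\sigma(i)\tau_i/2$. Thus $X_i=T/2-\sum_t\ell_t(i)$ is a sum of $\lfloor T/m\rfloor$ martingale differences bounded by $m/2$.

In each period, at least half of the adaptive arms have $\tau_i=m$. For a uniformly random adaptive arm $i$, it follows that $\mathbb EX_i^2=\Omega(rT)$. Azuma's inequality gives $\mathbb EX_i^4=\mathcal O(r^2T^2)$. By the moment fact, there is an absolute constant $a>0$ such that some arm has total loss at most $T/2-2a\sqrt{rT}$ with probability at least $2a$.

Consequently, every nonempty $S'\subseteq S$ satisfies

$$\mathbb P\Big(\min_{v\in S'}\mathrm{Reg}^v\ge a\sqrt{rT}\Big)\ge2a-|S'|\exp(-2a^2r). \tag{20}$$

Since $|S|\le K$, taking $S'=S$ proves the theorem for sufficiently small $c$. ∎

### C.2 Proof of Theorem 4.3

Put $\bar r=\max\{K/V,\min\{\sqrt K,K/n\}\}$.

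**Upper bound.** Take $r=2\max\{1,\bar r\}$. By connectivity, any set $S$ of at least $n$ agents has $|B(S,r)|\ge\max\{n,\min\{V,r\}\}>K/r$. Theorem 4.1 then gives $|S_r|<n$. Together with $\mathrm{Reg}^v\le T$, this proves (i).

**Lower bound.** Suppose each agent in a set $S$ has regret at least $x$ with probability at least $p$. Markov's inequality, applied to the number of agents that do not, shows that with probability at least $p/2$ at least $\lceil p|S|/2\rceil$ agents have regret at least $x$.

Let $p$ be a sufficiently small absolute constant, and let $n\le\lceil pV/2\rceil$. Take $S$ to be the first $\min\{V,\lceil2n/p\rceil\}$ vertices of the path, so that $\lceil p|S|/2\rceil\ge n$. Up to constants, $\mathsf P(n)$ is the largest of the three terms below. It suffices to force each term on each agent of $S$ with probability at least $p$.

*The term $\sqrt T$.* Let all losses be independent fair bits. For a uniformly random arm $i$, the sum $\sum_t(\ell_t(i_t^v)-\ell_t(i))$ has mean zero, second moment at least $T/4$, and fourth moment $\mathcal O(T^2)$. The moment fact applies.

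*The term $\min\{T,\sqrt K\}$.* Give one uniformly random arm loss $0$ and all other arms loss $1$. Let $t=\min\{T,\lfloor\sqrt{K/2}\rfloor\}$. The plays $(u,s)$ with $\mathrm{dist}(u,v)\le t-s$ include the first $t$ actions of $v$ and every play that can influence them. On the path there are at most $t^2\le K/2$ of them. Fix the seeds and consider the run in which all losses are $1$. With probability at least $1/2$, the special arm is absent from these plays. The two runs then agree on them, so $\mathrm{Reg}^v\ge t$.

*The term $\min\{T,\sqrt{\bar rT}\}$.* We have $|B(S,r)|\le\min\{V,|S|+r\}$. Hence $r|B(S,r)|\le K$ for $r=\min\{T,\lfloor c'\bar r\rfloor\}$, where $c'>0$ is a small absolute constant. If $r$ exceeds a large absolute constant, apply (20) with $M=K$ to each singleton $S'\subseteq S$. Otherwise this term is $\mathcal O(\sqrt T)$ and is already covered. ∎
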